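# Minimax Bias of Robust Estimation with Spatial Gaussian Errors: When Dependence Beats Huber's Linear Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study location and regression models on $\mathbb Z^N$ in which an adversary replaces a fraction $\varepsilon$ of the observations. The errors are Gaussian with known covariance and are independent of the i.i.d. functional covariates. For independent errors, the smallest asymptotic bias of a location estimator has order $\varepsilon$. We show that spatial dependence can make the bias much smaller. Suppose the spectral density is comparable to $G(|\omega|)$, with $G$ nondecreasing and doubling. Then the minimax bias of location has exact order $\varepsilon\inf_{\varepsilon^{1/N}\le t\le1}(G(t)/t^N)^{1/2}$, and a median of moving averages attains it. For $G(t)=t^{2s}$ this is $\varepsilon^{\max(1,\,1/2+s/N)}$. For a regression function in a totally bounded nondegenerate class, estimated up to an additive constant at most curves, the order is $\varepsilon^{\max(1,\,s/N)}$ when $s\ne N$. For an arbitrary spectral density, such a function can be estimated consistently under some positive contamination if and only if the density vanishes on a set of positive measure. Under an anti-concentration condition on the class, the critical fraction is exactly half of that measure.

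**Keywords:** Spatial data, Robust regression, Functional covariates, Minimax bias, Contamination, Gaussian coupling.

**AMS Mathematics Subject Classification 2020:** 62G35, 62G08, 62M40, 60G15.

## 1. Introduction

Robust smoothers are used on spatial data because some sites are expected to be wrong. For functional covariates, a robust local linear estimator was studied in **(Belarbi, Chemikh and Laksaci, 2018)**. It was extended to mixing random fields in **(Abeidallah, Belguerna and Laala, 2022)**, where the aim is to recover the rate of independent data. That model contains no outliers, and dependence enters only as an obstacle. We ask how much damage a given fraction of wrong sites must cause, and how this depends on the spatial dependence.

For independent Gaussian data the answer is classical. The bias cannot be of smaller order than the contaminated fraction $\varepsilon$, and the median attains this order **(Huber, 1964)**. General lower bounds of this kind are in **(Donoho and Liu, 1988)** and **(Chen, Gao and Ren, 2018)**. For time series, influence functions were developed in **(Künsch, 1984)** and **(Martin and Yohai, 1986)**. Qualitative robustness through distances between processes was studied in **(Papantoni-Kazakos and Gray, 1979)** and **(Boente, Fraiman and Yohai, 1987)**. Without contamination, minimax regression with dependent errors is treated in **(Yang, 2001)**. With independent errors and randomly placed outliers, clean unbounded covariates can remove the bias **(Diakonikolas et al., 2026)**, by a mechanism different from ours. We know of no earlier determination of a minimax bias that dependence makes smaller than order $\varepsilon$.

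Dependence may help because a value can be checked against its neighbours. By Kolmogorov's criterion, a stationary Gaussian field with spectral density $g$ has each value determined by the others when $\int 1/g=\infty$ **(Rozanov, 1967)**. Related rigidity phenomena appear in **(Ghosh and Peres, 2017)** and **(Lachièze-Rey, 2025)**. Redundancy also corrects gross errors in real-valued codes **(Candès and Randall, 2008)**. In our problem, however, the covariance is not designed, and the outliers have positive density and are placed after the field has been seen.

We find the exact order of the minimax bias of location when $g$ has an isotropic zero at the origin. The threshold is not Kolmogorov's: the bias is $o(\varepsilon)$ exactly when $\liminf_{t\to0}G(t)/t^N=0$. We then treat regression, first for the same fields and afterwards for arbitrary covariances. The main difficulty lies in the lower bounds. They require two Gaussian fields with different means, and exactly the prescribed covariance, that agree at all but a few sites.

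Section 2 describes the model and the estimators. Section 3 lists the hypotheses, Section 4 states the theorems, and Section 5 proves them.

## 2. Presentation of the spatial data and the robust estimators

Let $I_{\mathbf n}=\{i\in\mathbb Z^N:1\le i_k\le n_k\}$ and $\hat n=n_1\cdots n_N$. We write $\mathbf n\to\infty$ for $\min_k n_k\to\infty$. The clean data are
$$Y_i=\theta(X_i)+\xi_i,\qquad i\in I_{\mathbf n}.\tag{1}$$
The $X_i$ are i.i.d. with law $\mu$ on a measurable space $\mathcal F$, for instance a space of curves. The vector $\xi$ is centred Gaussian with covariance $\Sigma=\Sigma_{\mathbf n}$ and is independent of the covariates. In the *location model*, $\theta$ is an unknown real constant. In the *regression model*, it belongs to a known class $\Theta$.

An adversary knows $\theta$ and the clean data, and may randomize. It replaces at most $k=\lfloor\varepsilon\hat n\rfloor$ pairs $(X_i,Y_i)$ by arbitrary values. Our lower bounds alter only the responses.

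The loss for location is $|\hat\theta-\theta|$. In regression, the adversary can erase every observation near a given curve, so we measure the error at typical curves. With $X,X'$ independent of law $\mu$, the loss is $\operatorname{osc}(\hat\theta-\theta)$, where
$$\operatorname{osc}(f)=\inf\{t\ge0:\ \mathbb P(|f(X)-f(X')|>t)\le1/4\}.$$
This loss ignores additive constants. The *minimax bias* is
$$b(\varepsilon)=\inf\Big\{b>0:\ \lim_{\mathbf n\to\infty}\ \inf_{\hat\theta}\ \sup_{\theta,\ \text{adversary}}\mathbb P(\text{loss}>b)=0\Big\},\tag{2}$$
written $b_{\rm loc}$ or $b_{\rm reg}$ according to the model.

We use three estimators. Fix an integer $p$, specified in (H1) below. For an integer $\ell\ge1$, let $w$ be the $p$-fold convolution of the uniform law on $\{0,\dots,\ell-1\}^N$. Put $(wy)_i=\sum_j w(j)y_{i+j}$ for $i$ in the set $I^\circ$ of sites whose window lies in $I_{\mathbf n}$. The location estimator is a tapered median of means:
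$$\hat\theta=\operatorname{median}\{(wY)_i:\ i\in I^\circ\}.\tag{3}$$

For regression, let $\Theta_\gamma\subset\Theta$ be a finite $\gamma$-net in $L^2(\mu)$. Let $\psi(y)=\max(-1,\min(y,1))$ be Huber's score, and let $s_\ell>0$ be a scale. Put
$$T(f,f')=\frac1{|I^\circ|}\sum_{i\in I^\circ}\operatorname{sgn}\big(w(f'-f)(X)\big)_i\ \psi\Big(\frac{(w(Y-f(X)))_i}{s_\ell}\Big),$$
$$\hat\theta\in\arg\min_{f\in\Theta_\gamma}\ \max_{f'\in\Theta_\gamma}T(f,f').\tag{4}$$
The min–max form follows **(Baraud, Birgé and Sart, 2017)**.

For a general covariance, let $P$ project onto the span of the eigenvectors of the $m$ smallest eigenvalues of $\Sigma$. Write $|a|_0$ for the number of nonzero entries of $a$. Given $\lambda>0$, take any $\hat\theta\in\Theta_\gamma$ such that
$$\min_{|a|_0\le k}\big|P(Y-\hat\theta(X)-a)\big|\le3\sqrt{\lambda m},\tag{5}$$
and an arbitrary element if there is none.

## 3. Hypotheses

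The letters $c,C$ denote positive constants that do not depend on $\varepsilon$, $\ell$ or $\mathbf n$. Integrals in $\omega$ are over $[-\pi,\pi]^N$ with normalized Lebesgue measure.

**(H1)** The field $\xi$ is stationary, with a spectral density satisfying $cG(|\omega|)\le g(\omega)\le CG(|\omega|)$. Here $G:(0,\infty)\to(0,\infty)$ is nondecreasing and $G(2t)\le2^\kappa G(t)$ for some $\kappa\ge0$. We take $p\ge\kappa+N+2$ and $s_\ell^2=\ell^{-N}G(1/\ell)$.

**(H2)** The empirical distribution of the eigenvalues of $\Sigma_{\mathbf n}$ converges weakly to a law with distribution function $F$. We put $q(\alpha)=\inf\{\lambda\ge0:F(\lambda)\ge\alpha\}$.

**(H3)** The class $\Theta$ is totally bounded in $L^2(\mu)$.

**(H4)** There is $\theta_*$ with $\mathbb E\theta_*(X)=0$ and $r\theta_*\in\Theta$ for $0\le r\le1$, such that $\mathbb P(|\theta_*(X)-\theta_*(X')|>c_*)>1/2$ for some $c_*>0$.

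**(H5)** For every $\rho>0$ there is $K$ such that, for all $D\in\Theta-\Theta$ and $t>0$,
$$\sup_y\mathbb P(|D(X)-y|\le t)>\rho\ \Longrightarrow\ \mathbb P(|D(X)-D(X')|>Kt)\le1/5.$$

**Comments on hypotheses**

Condition (H1) covers $g\asymp|\omega|^{2s}$ for every $s\ge0$. The discrete divergence of $N$ independent white noises has $s=1$, and the discrete Laplacian of a white noise has $s=2$. These two fields have finite dependence range, so they satisfy the mixing conditions of **(Abeidallah, Belguerna and Laala, 2022)**.

Condition (H2) does not require stationarity. It holds for every stationary field with a spectral density $g$, and $F$ is then the distribution function of $g(\omega)$ for uniform $\omega$. This is Szegő's theorem in the form of **(Tilli, 1998)**.

Condition (H3) holds for bounded Hölder balls on any Polish space, by tightness and the Arzelà–Ascoli theorem. Condition (H4) is a nondegeneracy requirement. Conditions (H3)–(H5) all hold for $\{\langle\beta,\cdot\rangle:\|\beta\|\le1\}$ when $X$ is a nonzero centred Gaussian curve in a Hilbert space. Condition (H5) generally fails for Hölder balls, and it is used only in part (iii) of Theorem 3.

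## 4. Main results

**Theorem 1.** *Under (H1), for all sufficiently small $\varepsilon$,*
$$b_{\rm loc}(\varepsilon)\ \asymp\ \varepsilon\inf_{\varepsilon^{1/N}\le t\le1}\Big(\frac{G(t)}{t^N}\Big)^{1/2}.$$
*The estimator (3), with a suitable $\ell$, attains this order. In particular, $b_{\rm loc}(\varepsilon)=o(\varepsilon)$ if and only if $\liminf_{t\to0}G(t)/t^N=0$.*

**Theorem 2.** *Under (H1), (H3) and (H4), for all sufficiently small $\varepsilon$,*
$$c\,\varepsilon\Big(\int_{|\omega|\ge\varepsilon^{1/N}}g^{-1/2}\,d\omega\Big)^{-1}\ \le\ b_{\rm reg}(\varepsilon)\ \le\ C\varepsilon\inf_{\varepsilon^{1/N}\le t\le1}\frac{G(t)^{1/2}}{t^N}.$$
*The ratio of the two bounds is at most $C\log(1/\varepsilon)$.*

For $g\asymp|\omega|^{2s}$, the orders are as follows.

| | $s\le N/2$ | $N/2<s<N$ | $s=N$ | $s>N$ |
|---|---|---|---|---|
| $b_{\rm loc}$ | $\varepsilon$ | $\varepsilon^{1/2+s/N}$ | $\varepsilon^{3/2}$ | $\varepsilon^{1/2+s/N}$ |
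| $b_{\rm reg}$ | $\varepsilon$ | $\varepsilon$ | between $\varepsilon/\log(1/\varepsilon)$ and $\varepsilon$ | $\varepsilon^{s/N}$ |

The next theorem makes no assumption on the shape of the spectrum.

**Theorem 3.** *Assume (H2), (H3) and (H4).*

*(i) For $0<\eta<2\varepsilon<1$, we have $b_{\rm reg}(\varepsilon)\ge c\min\{1,\ \eta^{3/2}q(2\varepsilon-\eta)^{1/2}\}$, where $c$ depends only on $\theta_*$ and $\mu$.*

*(ii) There are universal constants $C_0,C$ such that $b_{\rm reg}(\varepsilon)\le C\,q(\alpha)^{1/2}$ whenever $\varepsilon\le1/4$ and $\alpha=C_0\varepsilon\log(1/\varepsilon)<1$.*

*(iii) If (H5) also holds, $\eta>0$ and $2\varepsilon+\eta<1$, then $b_{\rm reg}(\varepsilon)\le C_\eta\,q(2\varepsilon+\eta)^{1/2}$. The constant depends only on $\eta$ and on (H5).*

Thus, under (H5), replacing $k$ observations essentially costs the statistician the $2k$ quietest directions of the noise, whatever its eigenvectors are. If $z$ is the measure of $\{g=0\}$, then $q(\alpha)=0$ exactly when $\alpha\le z$. This gives the following consequence.

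**Corollary.** *Let $\xi$ be stationary with any spectral density $g$, and assume (H3) and (H4). Then $b_{\rm reg}(\varepsilon)=0$ for some $\varepsilon>0$ if and only if $z>0$. Under (H5), $b_{\rm reg}(\varepsilon)=0$ for $\varepsilon<z/2$, and $b_{\rm reg}(\varepsilon)>0$ for $\varepsilon>z/2$.*

**Remarks.**

1. A location estimator whose limit depends only on the one-site distribution is subject to Huber's lower bound of order $\varepsilon$. This includes M-estimators that sum a loss over single sites. For $s>N/2$ they are suboptimal by a power of $\varepsilon$.

2. At $s=N/2$ we have $\int1/g=\infty$, so an outlier at a known site can be repaired exactly. Nevertheless the minimax bias has order $\varepsilon$, without even a logarithmic gain.

3. Theorems 1–3 concern the asymptotic bias (2), not finite-sample rates. They assume i.i.d. covariates, and no computational efficiency is claimed for (4) or (5). The logarithmic gap for regression at $s=N$ is not closed here.

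## 5. Proofs

Write $e(x)=\exp(\sqrt{-1}\,x)$ and $\hat v(\omega)=\sum_iv_i\,e(\omega\cdot i)$. Vectors indexed by $\mathbb Z^N$ are restricted to $I_{\mathbf n}$ where necessary. Define
$$W(v)=\inf\mathbb E|\zeta+v-\zeta'|_0,\qquad\|v\|_\Sigma=\sup\{\langle u,v\rangle:\ u^T\Sigma u\le1\},$$
where the infimum is over couplings of two $N(0,\Sigma)$ vectors. This is a finite-volume form of Ornstein's distance. We begin with two general lemmas.

**Lemma 1.** *(i) We have $W(v+v')\le W(v)+W(v')$ and $W(v)\le|v|_0\min(1,\|v\|_\Sigma)$. If $\xi$ has spectral density $g$ and $v$ has finite support in $\mathbb Z^N$, then $\|v\|_\Sigma^2\le\int|\hat v|^2/g$.*

*(ii) Let $v_i=\theta_1(X_i)$, and suppose that $\limsup\hat n^{-1}\mathbb EW(v)<2\varepsilon$. If $\theta_1$ is a constant, then $b_{\rm loc}(\varepsilon)\ge|\theta_1|/2$. If $\theta_1=r\theta_*$ with $0\le r\le1$, then $b_{\rm reg}(\varepsilon)\ge c_*r/2$.*

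**Proof of Lemma 1.** Subadditivity follows by gluing couplings. The laws $N(0,\Sigma)$ and $N(v,\Sigma)$ have the same marginal outside the support of $v$. Draw that part in common, and couple the two conditional laws maximally. The vectors then differ with probability equal to the total variation distance, which is $2\Phi(\|v\|_\Sigma/2)-1\le\|v\|_\Sigma$. The spectral bound follows from the Cauchy–Schwarz inequality.

For (ii), couple the clean responses under $\theta=0$ and $\theta=\theta_1$, given the covariates. The couplings that we use below are explicit, and hence measurable in $v$. By Markov's inequality, the two response vectors differ at no more than $2k$ sites with probability bounded away from zero.

Each adversary simulates the other vector from its conditional law. The first copies it on half of the disagreement sites, and the second on the remaining half. On this event the two observed samples coincide. No estimate can have loss less than $|\theta_1|/2$, respectively $c_*r/2$, under both parameters. In regression this follows from (H4) and a union bound. ∎

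**Lemma 2.** *Let $U_1,\dots,U_J$ be independent and uniform on $[0,1]^N$. Let $a$ be a bounded random vector that is a function of them, and put $M_j=\mathbb E[a\mid U_j,\dots,U_J]$. Suppose that $M_j$ is continuously differentiable in $U_j$, and that*
$$|\nabla_{U_j}\langle u,M_j\rangle|^2\le A_j(u)\quad\text{for all }u,$$
*where the $A_j$ are nonrandom quadratic forms with $\sum_jA_j(u)\le u^T\Sigma u$. Then $W(2\,\mathbb Ea)\le\mathbb E|a|_0$.*

The Gaussian completion in the proof is a known device; see **(Eldan and Lehec, 2014)** and **(Song, 2026)**. The idea of choosing steps that leave a Gaussian law unchanged comes from **(Liu, Sah and Sawhney, 2022)**.

**Proof of Lemma 2.** Let $B$ be a Brownian motion in $\mathbb R^N$, and set $U_j=\Phi(B_{J-j+1}-B_{J-j})$ coordinatewise. Let $m_t$ be the conditional expectation of $a-\mathbb Ea$ given $B$ up to time $t$.

The function $\Phi$ is 1-Lipschitz. By the Clark–Ocone formula and Jensen's inequality, $\langle u,m\rangle$ accumulates quadratic variation at most $A_j(u)$ during $[J-j,J-j+1]$. Hence the quadratic variation matrix satisfies $[m]_J\preceq\Sigma$.

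Put $R=(\Sigma-[m]_J)^{1/2}\Gamma$, where $\Gamma$ is an independent standard Gaussian vector. The processes $e(\pm\langle u,m_t\rangle)\exp(u^T[m]_tu/2)$ are bounded martingales. Therefore
$$\mathbb E\,e(\langle u,R\pm m_J\rangle)=\exp(-u^T\Sigma u/2).$$
So $\zeta=R+m_J$ and $\zeta'=R-m_J$ are both $N(0,\Sigma)$, and $\zeta+2\mathbb Ea-\zeta'=2a$. ∎

**Proof of the theorems.**

Put $\tau(\ell)^2=\inf_{1/\ell\le t\le1}G(t)/t^N$. The theorems follow from the next five lemmas.

**Lemma 3.** *Under (H1), there is $c_1>0$ such that $\varepsilon\ell^N\le c_1$ implies that (3) has asymptotic bias at most $C\varepsilon\ell^{N/2}G(1/\ell)^{1/2}$. If (H3) also holds, then $b_{\rm reg}(\varepsilon)\le C\varepsilon\ell^NG(1/\ell)^{1/2}$.*

**Lemma 4.** *Under (H1), let $\ell=2^J$ with $J\ge1$. If $0\le\theta\le c\,\tau(\ell)\ell^{-N}$, then $\limsup\hat n^{-1}W(\theta\mathbf 1)\le C\ell^{-N}$.*

**Lemma 5.** *Under (H1) and (H4), let $v_i=r\theta_*(X_i)$. For every $J\ge1$,*
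$$\limsup\hat n^{-1}\mathbb EW(v)\le C2^{-JN}+Cr\sum_{j=0}^J2^{-jN}G(2^{-j})^{-1/2}.$$

**Lemma 6.** *For every covariance $\Sigma$, every $v$ and every $\lambda>0$,*
$$W(v)\le\operatorname{tr}\big(\lambda(\Sigma+\lambda I)^{-1}\big)+|v|\sqrt{\hat n/\lambda}.$$

**Lemma 7.** *Let $Z$ have i.i.d. real coordinates, and let $Q$ be an orthogonal projection of rank $d$. There are universal constants $c_0\in(0,1]$ and $C_1$ with the following properties.*

*(a) If $\mathbb P(|Z_1-Z_2|>t)\ge1/5$, then $\mathbb P(|QZ|^2\le c_0t^2d)\le\exp(-c_0d/2)$.*

*(b) If $\sup_y\mathbb P(|Z_1-y|\le t)\le\rho$, then $\mathbb P(|QZ|\le t\sqrt d)\le(C_1\rho)^d$.*

In the regression upper bounds, $f_0\in\Theta_\gamma$ denotes a net point within $\gamma$ of $\theta$. For $D=f_0-\hat\theta$, Chebyshev's inequality gives
$$\mathbb P_{X,X'}(|D(X)-D(X')|>t)\le1/5\ \Longrightarrow\ \operatorname{osc}(\hat\theta-\theta)\le t+7\gamma.\tag{6}$$
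Definition (2) allows us to let $\gamma\to0$ after $\mathbf n\to\infty$.

*Theorems 1 and 2.* By the doubling property, changing the endpoint $\varepsilon^{1/N}$ by a constant factor changes the stated bounds by constant factors. So does restricting $1/t$ to integers. The upper bounds therefore follow from Lemma 3 by optimizing over $\ell$.

For the lower bounds, take the least $J$ with $C2^{-JN}\le\varepsilon$. Lemmas 4 and 1(ii) give $b_{\rm loc}(\varepsilon)\ge c\,\varepsilon\,\tau(2^J)$. In Lemma 5, choose $r$ so that the second term equals $\varepsilon/2$. Then $r\le1$ for small $\varepsilon$, and Lemma 1(ii) applies. The sum in Lemma 5 is comparable to the integral in Theorem 2, and it is at most $J+1$ times its largest term. This proves both theorems.

*Theorem 3(i).* Let $0<\lambda<q(2\varepsilon-\eta)$. Eventually, at most $(2\varepsilon-\eta)\hat n$ eigenvalues lie in $[0,\lambda]$. Lemma 6, applied with $\eta\lambda/4$ in place of $\lambda$, gives
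$$\hat n^{-1}\mathbb EW(v)\le2\varepsilon-\eta+\eta/4+2r\|\theta_*\|_{L^2(\mu)}(\eta\lambda)^{-1/2}.$$
Take $r=\min(1,c\eta^{3/2}\sqrt\lambda)$ and use Lemma 1(ii).

*Theorem 3(ii) and (iii).* For (ii), take $C_0=40/c_0$, $\lambda>q(\alpha)$ and $m=\lceil\alpha\hat n/2\rceil$. For (iii), take $\lambda>q(2\varepsilon+\eta)$ and $m=\lceil(2\varepsilon+\eta/2)\hat n\rceil$. In both cases the $m$ smallest eigenvalues are eventually below $\lambda$. With probability at least $1-o(1)-\gamma^2\hat n/(\lambda m)$,
$$|P\xi|^2\le2\lambda m,\qquad|(\theta-f_0)(X)|^2\le\lambda m.$$
On this event $f_0$ satisfies (5). Moreover, any solution $\hat\theta$ of (5) satisfies $|P(D(X)-a)|\le6\sqrt{\lambda m}$ for some $a$ supported on a set $S$ with $|S|\le2k$. Here $D=f_0-\hat\theta$ is evaluated at the clean covariates.

Let $Q_S$ project onto the vectors in the range of $P$ that vanish on $S$. Its rank is $d\ge m-2k$, and
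$$|Q_SD(X)|\le6\sqrt{\lambda m}.\tag{7}$$
There are finitely many possible $D$, and their number does not depend on $\mathbf n$.

In case (ii), $d\ge m/2\ge\alpha\hat n/4$, and there are at most $\exp(4\varepsilon\hat n\log(1/\varepsilon))$ sets $S$. Put $t=9\sqrt{\lambda/c_0}$. If $\mathbb P(|D(X)-D(X')|>t)>1/5$, Lemma 7(a) bounds the probability of (7), for each $S$, by $\exp(-5\varepsilon\hat n\log(1/\varepsilon))$. A union bound excludes all such $D$, and (6) gives the result.

In case (iii), $d\ge\eta\hat n/2$. Put $t=9\sqrt{\lambda/\eta}$, and choose $\rho$ with $(C_1\rho)^{\eta/2}=1/4$. Lemma 7(b) and a union bound over the $2^{\hat n}$ sets $S$ exclude every $D$ with $\sup_y\mathbb P(|D(X)-y|\le t)\le\rho$. Now apply (H5) and (6). ∎

**Proof of Lemma 3.** Write $\|x\|$ for the distance from $x$ to $2\pi\mathbb Z$. Then
$$|\hat w(\omega)|=\prod_{h=1}^N\Big|\frac{\sin(\ell\omega_h/2)}{\ell\sin(\omega_h/2)}\Big|^p\le C\prod_{h=1}^N(1+\ell\|\omega_h\|)^{-p}.\tag{8}$$
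Also $g(\omega)\le CG(1/\ell)\prod_h(1+\ell|\omega_h|)^\kappa$. Hence $\sigma^2:=\operatorname{Var}(w\xi)_i\le Cs_\ell^2$.

Each site belongs to at most $(p\ell)^N$ windows. So the adversary affects a fraction at most $\delta+o(1)$ of them, where $\delta=\varepsilon(p\ell)^N$. We choose $c_1$ so that $\delta\le1/4$.

The median (3) lies between the empirical quantiles of orders $1/2\pm(\delta+o(1))$ of the clean averages. A Gaussian field with a spectral density is mixing. By the ergodic theorem, the error is at most $\sigma\Phi^{-1}(1/2+\delta)+o_P(1)\le Cs_\ell\delta+o_P(1)$. This is the first claim.

For regression, let $T^0$ be the statistic $T$ computed from clean data with $\theta$ replaced by $f_0$. Since $\psi$ is bounded by 1 and is 1-Lipschitz,
$$\max_{f,f'}|T-T^0|\le2\delta+o(1)+\frac1{s_\ell|I^\circ|}\sum_{i\in I^\circ}\big|(w(\theta-f_0)(X))_i\big|.$$
The last term has expectation at most $\gamma/s_\ell$. It is therefore at most $\delta$ with probability at least $1-\gamma/(s_\ell\delta)$.

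Put $H(x)=\mathbb E\psi((x+(w\xi)_i)/s_\ell)$. This function is odd, and $H(x)\ge c\min(1,x/s_\ell)$ for $x\ge0$. By the ergodic theorem, in probability,
$$T^0(f_0,f')\to0,\qquad T^0(f,f_0)\to\mathbb EH\big(|(w(f_0-f)(X))_i|\big).$$
Comparing $\hat\theta$ with $f_0$ in (4), we find that $D=f_0-\hat\theta$, regarded as a fixed function, satisfies
$$\mathbb E\min\big(1,|(wD(X))_i|/s_\ell\big)\le C\delta,\tag{9}$$
except with probability $\gamma/(s_\ell\delta)+o(1)$.

Suppose that $\mathbb P(|D(X)-D(X')|>t)>1/5$. Let $d_j=D(X_j)-D(X'_j)$, with $(X'_j)$ an independent copy of the covariates. With probability at least $1/9$, we have $\sum_jw(j)^2\mathbf 1\{|d_j|>t\}\ge|w|^2/10$.

Given the $|d_j|$, the sum $\sum_jw(j)d_j$ is a Rademacher sum. By the Paley–Zygmund inequality, its absolute value is at least half its conditional standard deviation with conditional probability at least $3/16$. Since $|w|^2\ge(p\ell)^{-N}$, symmetrization shows that the left side of (9) is at least $c\min(1,tG(1/\ell)^{-1/2})$.

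For small $c_1$, this forces $t\le C\delta\,G(1/\ell)^{1/2}$. We conclude by (6). ∎

**Proof of Lemma 4.** Put $\varphi=\ell^Nw$. Its translates by $\ell\mathbb Z^N$ sum to one, and $(1+o(1))\hat n\ell^{-N}$ of them meet $I_{\mathbf n}$. By subadditivity and stationarity, it suffices to prove
$$W(2t\varphi)\le C\qquad\text{for }0\le t\le c\,\tau(\ell)\ell^{-N}.\tag{10}$$
We sample $\varphi$ on a randomly shifted grid and reveal the shift from coarse scales to fine ones.

*Step 1: construction.* Let $U_j$ for integers $j\le J$, and $U'_1,\dots,U'_N$, be independent and uniform on $[0,1]^N$. For $1\le j\le J+1$, let $\Lambda_j$ be the density of
$$\sum_{h<j}2^hU_h+U'_1+\dots+U'_N.$$
Put $V_j=\sum_{h=j}^J2^hU_h$, and define
$$M_j(i)=t\,\varphi(i)\,\ell^N\sum_{z\in\mathbb Z^N}\Lambda_j(i-V_j-\ell z).$$
Averaging over $U_j$ turns $M_j$ into $M_{j+1}$. Also $M_{J+1}=t\varphi$, because $2^JU_J$ is uniform modulo $\ell$.

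Let $a=M_1$. The density $\Lambda_1$ is supported in $[0,N+2]^N$, and $\varphi$ is supported in $[0,p\ell]^N$. Hence $|a|_0\le C$. It remains to check the gradient condition of Lemma 2.

*Step 2: summation over scales.* The Fourier transform of $\Lambda_j$ is a product of sinc functions. With $A=2N+2$,
$$|\hat\Lambda_j(\nu)|\le C(1+2^j|\nu|)^{-A}\,\Xi(\nu),\qquad\Xi(\nu)=\prod_{h=1}^N\Big|\frac{\sin(\nu_h/2)}{\nu_h/2}\Big|^N\le1.$$
Let $u$ be supported in $I_{\mathbf n}$, and put $f(\nu)=\widehat{u\varphi}(\nu)$. Poisson summation gives
$$\langle u,M_j\rangle=t\sum_{\nu\in(2\pi/\ell)\mathbb Z^N}\hat\Lambda_j(\nu)\,e(-\nu\cdot V_j)\,f(\nu),$$
where $\hat\Lambda_j(\nu)=\int\Lambda_j(y)e(-\nu\cdot y)\,dy$. Differentiating and using the Cauchy–Schwarz inequality,
$$|\nabla_{U_j}\langle u,M_j\rangle|^2\le t^24^j\Big(\sum_{\nu\ne0}|\nu|^{1-N}|\hat\Lambda_j(\nu)|\Big)\Big(\sum_\nu|\nu|^{N+1}|\hat\Lambda_j(\nu)||f(\nu)|^2\Big).$$
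The first sum is at most $C\ell^{N-1}\sum_{h\ge1}(1+2^jh/\ell)^{-A}\le C\ell^N2^{-j}$. So we may take
$$A_j(u)=Ct^2\ell^N\sum_\nu2^j|\nu|^{N+1}(1+2^j|\nu|)^{-A}\,\Xi(\nu)|f(\nu)|^2.$$
The key estimate is
$$\sum_{j\ge1}2^j|\nu|(1+2^j|\nu|)^{-A}\le C(1+|\nu|)^{1-A},$$
whose constant does not depend on the number of scales.

The function $f$ is $2\pi$-periodic. Suppose that $\nu=\nu_0+2\pi z$, with $\nu_0\in[-\pi,\pi)^N$ and $z\ne0$. A coordinate with $z_h\ne0$ shows that $\Xi(\nu)\le|\nu_0|^N$. Summing over $z$, we obtain
$$\sum_jA_j(u)\le Ct^2\ell^N\sum_{\nu\in\mathcal G}|\nu|^N|f(\nu)|^2,\qquad\mathcal G=\big((2\pi/\ell)\mathbb Z^N\cap[-\pi,\pi)^N\big)\setminus\{0\}.\tag{11}$$

*Step 3: comparison with the spectral density.* We have $f(\nu)=\int\hat u(\omega)\hat\varphi(\nu-\omega)\,d\omega$, and $\int|\hat\varphi|\le C$ by (8). By the Cauchy–Schwarz inequality, the sum in (11) is at most $C\int|\hat u|^2L$, where
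$$L(\omega)=\sum_{\nu\in\mathcal G}|\nu|^N|\hat\varphi(\nu-\omega)|.$$

If $\ell|\omega|\ge1$, then $|\nu|\le|\omega|\prod_h(1+\ell\|\nu_h-\omega_h\|)$. Since $p\ge N+2$, (8) gives $L(\omega)\le C\ell^N|\omega|^N$. In this region $g(\omega)\ge c\,\tau(\ell)^2|\omega|^N$.

If $\ell|\omega|<1$, we use the vanishing of $\hat\varphi$ on $\mathcal G$ (the Strang–Fix property). Every $\nu\in\mathcal G$ has a nonzero coordinate $\nu_h$. For each such coordinate,
$$|\sin(\ell(\nu_h-\omega_h)/2)|\le\ell|\omega|,\qquad|\sin((\nu_h-\omega_h)/2)|\ge c|\nu_h|.$$
Therefore
$$|\hat\varphi(\nu-\omega)|\le C\ell^N(\ell|\omega|)^p\prod_h(1+\ell|\nu_h|)^{-p},$$
and $L(\omega)\le C(\ell|\omega|)^p$. In this region, doubling gives
$$g(\omega)\ge c\,G(1/\ell)(\ell|\omega|)^\kappa\ge c\,\tau(\ell)^2\ell^{-N}(\ell|\omega|)^p.$$

In both regions $L\le C\ell^N\tau(\ell)^{-2}g$. Since $u^T\Sigma u=\int|\hat u|^2g$, we conclude that
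$$\sum_jA_j(u)\le Ct^2\ell^{2N}\tau(\ell)^{-2}\,u^T\Sigma u.$$
Lemma 2 now proves (10). ∎

**Proof of Lemma 5.** Extend $(X_i)$ to an i.i.d. field on $\mathbb Z^N$. For $0\le j\le J$, partition $\mathbb Z^N$ into nested cubes of side $p2^j$. The *nodes* of such a cube $B$ are the $p^N$ points obtained by adding $2^j\{0,\dots,p-1\}^N$ to its lowest corner.

Let $\Pi_Bv$ be the vector supported on these nodes that has the same moments as $v\mathbf 1_B$ against all polynomials of degree less than $p$ in each variable. Its entry at a node $y$ is $\sum_{i\in B}L_y(i)v_i$, where the Lagrange polynomial $L_y$ is bounded by $C$ on $B$. The $v_i$ are independent and centred, so
$$\mathbb E\|\Pi_Bv\|_1\le Cr2^{jN/2}.$$
At level zero, $\Pi_Bv=v\mathbf 1_B$. For a cube of level $j\ge1$, put $a_B=\sum_{B'}\Pi_{B'}v-\Pi_Bv$, where $B'$ runs over the children of $B$. Then
$$v=\sum_{j=1}^J\ \sum_{B\text{ of level }j}a_B+\sum_{B\text{ of level }J}\Pi_Bv.$$

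Each $a_B$ has at most $C$ nonzero entries, and its moments of degree less than $p$ vanish. Hence $|\hat a_B(\omega)|\le C\|a_B\|_1\min(1,2^j|\omega|)^p$. Splitting the frequencies into dyadic annuli, and using doubling below $2^{-j}$, we get
$$\int\frac{\min(1,2^j|\omega|)^{2p}}{g(\omega)}\,d\omega\le C\sum_{h=0}^j\frac{2^{-hN}}{G(2^{-h})}.$$
Lemma 1(i) gives
$$\mathbb EW(a_B)\le Cr2^{jN/2}\sum_{h\le j}2^{-hN/2}G(2^{-h})^{-1/2},\qquad W(\Pi_Bv)\le p^N.$$
For large $\mathbf n$, at most $C\hat n2^{-jN}$ cubes of level $j$ meet $I_{\mathbf n}$. Sum these bounds, and use $\sum_{j\ge h}2^{-jN/2}\le C2^{-hN/2}$. ∎

**Proof of Lemma 6.** We use determinantal sampling, as in **(Mutný, Dereziński and Krause, 2020)**. Draw $B\subset I_{\mathbf n}$ with probability proportional to $\lambda^{\hat n-|B|}\det\Sigma_B$, where $\Sigma_B$ is the principal submatrix. The normalizing constant is $\det(\Sigma+\lambda I)$.

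Differentiating this constant in $\lambda$ gives
$$\mathbb E|B^c|=\operatorname{tr}\big(\lambda(\Sigma+\lambda I)^{-1}\big).$$
Next, replace $\Sigma$ by $\Sigma+xI$ and differentiate at $x=0$. The terms with singular $\Sigma_B$ are nonnegative, so
$$\mathbb E\operatorname{tr}(\Sigma_B^{-1})\le\operatorname{tr}\big((\Sigma+\lambda I)^{-1}\big)\le\hat n/\lambda.$$

For fixed $B$, apply Lemma 1(i) to the marginal on $B$, one coordinate of $v$ at a time. Extend the resulting coupling arbitrarily to $B^c$. This gives
$$W(v)\le|B^c|+\sum_{i\in B}|v_i|\big((\Sigma_B^{-1})_{ii}\big)^{1/2}\le|B^c|+|v|\big(\operatorname{tr}\Sigma_B^{-1}\big)^{1/2}.$$
Averaging over $B$ completes the proof. ∎

**Proof of Lemma 7.** Part (b) is Corollary 1.4 of **(Rudelson and Vershynin, 2015)**.

For (a), let $\chi$ be the characteristic function of $Z_1$, and let $\Gamma$ be a standard Gaussian vector. Let $c_i=Q_{ii}$, so that $0\le c_i\le1$ and $\sum_ic_i=d$. For $c_i>0$, let $u_i$ be the normalized $i$th column of $Q$. Then $\sum_ic_iu_iu_i^T=Q$.

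The geometric Brascamp–Lieb inequality **(Ball, 1989)** states that, for nonnegative functions $f_i$,
$$\mathbb E\prod_if_i(\langle u_i,\Gamma\rangle)^{c_i}\le\prod_i\big(\mathbb Ef_i(\Gamma_1)\big)^{c_i}.$$
It yields
$$\mathbb E\exp\Big(-\frac{|QZ|^2}{2t^2}\Big)\le\mathbb E\prod_i\big|\chi((Q\Gamma)_i/t)\big|\le\prod_{i:\,c_i>0}\Big(\mathbb E\big|\chi(\sqrt{c_i}\,\Gamma_1/t)\big|^{1/c_i}\Big)^{c_i}.$$

We have $|\chi(x)|\le\exp\{-\frac12\mathbb E[1-\cos(x(Z_1-Z_2))]\}$. Keep only the event $|Z_1-Z_2|>t$, and apply Jensen's inequality conditionally on it. Each inner expectation is then at most
$$\sup_{y\ge\sqrt{c_i}}\mathbb E\exp\Big(-\frac{1-\cos(y\Gamma_1)}{10c_i}\Big).$$
For every $y>0$, the event $1-\cos(y\Gamma_1)\ge c\min(1,y^2)$ has probability at least a universal $c>0$. Since $\min(1,y^2)\ge c_i$, the supremum is at most $\exp(-c_0)$ for a universal $c_0\in(0,1]$.

Thus $\mathbb E\exp(-|QZ|^2/2t^2)\le\exp(-c_0d)$, and Markov's inequality proves (a). ∎
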